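# How Modest Must an Ensemble Be? The Limits of Density-Based Guarantees for Deep Ensemble in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Cao and Luo showed that an ensemble of $M$ models has a lower selective risk than its members at all coverages below some $\phi_0$. Their central assumption is a bound $B$ on the joint density of all $M$ predictions on ambiguous samples. We determine how large a $\phi_0$ such a bound can guarantee, assuming it only for every $k$ of the members, where $2\le k\le M$. For two classes, and for any member whose confidence statistics satisfy continuity, positivity and hardness conditions, the best guarantee has order $B^{-1/(k-1)}$ as $B\to\infty$, uniformly in $M$. We find its leading constant exactly for $M=k$, $M=k+1$ and $M\to\infty$, and within a factor $1+O(\log k/k)$ in all cases. For $k=M$, this constant exceeds the one given by the original tail bound by a factor of about $M/e$. The proofs rest on an extremal inequality for averages, which extends Rüschendorf's factor 2 from one-dimensional to $k$-dimensional marginals.

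## 1 Introduction

A selective classifier answers only when it is confident, and Deep Ensemble [2] is a standard way to build one. Ding, Cao and Luo [1] explained its success by *modesty*. On *definite* samples the members agree, so averaging changes nothing. On *ambiguous* samples their predictions have a bounded joint density, so their average is rarely very confident. If ambiguous samples are harder, the ensemble wins on a range of coverages $(0,\phi_0)$.

That analysis leaves three questions. How large is the best $\phi_0$, and can it be 1? Can the assumptions be relaxed? Can one avoid the $M$-dimensional density bound? The last question is practical: Appendix E of [1] computes a guaranteed $\phi_0$ only for hypothetical values of $B$, because estimating $B$ requires both the full ensemble and a high-dimensional density estimate.

We address the three questions together by bounding the joint density of only $k$ members at a time. Our contributions are as follows.

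- We study the best constant $C(M,k)$ in the modesty bound. It equals $k^k/k!$ for $M=k$, reaches its maximum $(k+1)^k/k!$ at $M=k+1$, and tends to $2^k$ as $M\to\infty$. Up to factors polynomial in $k$, it is $\omega(k/M)^k$ for an explicit function $\omega$ that rises from $2$ to $e$.
- Under continuity, positivity and hardness conditions on the member, we turn this constant into an explicit coverage guarantee. A bound on pairs of members suffices for every ensemble size and every number of classes.
- For two classes and every member meeting these conditions, we construct ensembles that match the guarantee as $B\to\infty$. The match is exact to leading order in the three cases above, and within a factor $\min\{4.5,\,1+O(\log k/k)\}$ otherwise. In particular, $\phi_0$ can be arbitrarily small under the assumptions of [1].

## 2 Preliminary

We follow the setting of [1]. There are $K$ classes and $M$ members. Member $i$ outputs a probability vector $\boldsymbol\pi_i=(\pi_i^1,\dots,\pi_i^K)$, and the ensemble outputs $\boldsymbol\pi_E=\frac1M\sum_i\boldsymbol\pi_i$. Each model predicts its most probable class, with a common rule for ties. Its *confidence* $\kappa$ is the probability of that class, and we call $1-\kappa$ its *doubt*.

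At threshold $t$, a model accepts the samples with $\kappa\ge t$. Its *coverage* $\phi(t)$ is the probability of acceptance, and its *selective risk* $R(t)$ is its error rate on accepted samples [3]. The subscripts $E$ and $*$ denote the ensemble and a member. We write $\phi_0$ for the largest number in $[0,1]$ such that
$$\phi_E(t_E)=\phi_*(t_*)\in(0,\phi_0)\quad\Longrightarrow\quad R_E(t_E)<R_*(t_*).$$

A hidden variable $a\in\{0,1\}$ marks a sample as definite ($a=0$) or ambiguous ($a=1$), and $\alpha=P(a=1)$. We write $z_+=\max(z,0)$.

## 3 Related Work

**Ensembles in Selective Classification.** The closest work is [1]. Under the case $k=M$ of our Assumption 1, its Lemma 1 states that
$$P(\kappa_E\ge1-s\mid a=1)\le M^{M-1}Bs^M. \tag{1}$$
The split into definite and ambiguous samples comes from that paper, as does the idea of charging every accepted ambiguous sample as an error. It gives no converse, and we know of no later work that does. Rabanser and Papernot [4] decompose the gap between a selective classifier and an ideal ordering. Theisen et al. [5] bound the gain of majority voting at full coverage.

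**Averages under Unknown Dependence.** Twice the mean of arbitrarily dependent p-values is a p-value, and the factor 2 is optimal. This is due to Rüschendorf [6] and Meng [7]; see also Vovk and Wang [8]. It corresponds to $k=1$ below. Our hinge test functions extend the usual proof of that fact, and the use of constant-sum laws as extremal examples comes from the same literature [6, 9].

**Limited Independence.** Bounding tails through sums over $k$-subsets is classical [10], and it readily gives the exponent $k$ in our modesty bound. Our contribution concerns the constant and the matching ensembles. Extremal probabilities for $k$-wise independent bits are studied in [11, 12, 13], and optimization over measures with prescribed $k$-dimensional marginals in [14]. Here the marginals are only bounded above, and the event concerns a continuous average.

## 4 Analysis

### 4.1 Intuition

The ensemble has confidence at least $1-s$ in class $j$ exactly when the numbers $(1-\pi_i^j)/s$ have mean at most 1. Modesty is therefore a packing problem: how much mass fits in a simplex if every $k$-dimensional projection has bounded density?

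To defeat the ensemble, we fill this simplex with misclassified samples. The difficulty is that each member must keep its prescribed statistics, so only the errors it already makes are available. We find optimal or nearly optimal packings whose one-dimensional marginals are flat enough for those errors to suffice.

### 4.2 Assumptions

**Assumption 1. ($k$-wise Diversity)** Given $a=0$, we have $\boldsymbol\pi_1=\dots=\boldsymbol\pi_M$. Given $a=1$, for every class $j$ and every set $I$ of $k$ members, the vector $(\pi_i^j)_{i\in I}$ has a density bounded by $B_j$, where $\sum_jB_j\le B$.

The case $k=M$ is Assumption 1 of [1], and it implies every smaller $k$. It cannot hold if $\alpha>0$ and the members are locally Lipschitz functions of an input of dimension less than $M$, because their predictions then lie in a null set. At the other end, $k=1$ allows identical members and so guarantees no gain.

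**Assumption 2. (Member Profile)** Split the distribution of the member's doubt into four parts: definite and correct, definite and wrong, ambiguous and correct, ambiguous and wrong. These parts have continuous densities $d_+,d_-,h_+,h_-$ on $[0,1-1/K]$, of total mass 1. The functions $d_+,h_+,h_-$ are positive, and
$$\tau:=\frac{d_+(0)h_-(0)-d_-(0)h_+(0)}{d_+(0)+h_+(0)}>0 .$$

We call the four densities the member's *profile*. The condition $\tau>0$ is the Hardness Assumption of [1], and positivity implies its Confidence Assumption. The profile determines the member's whole risk-coverage curve.

### 4.3 The Best Constant in the Modesty Bound

Let $1\le k\le M$ and $\Delta_M=\{u\in[0,\infty)^M:\sum_iu_i\le M\}$. A probability law on $\Delta_M$ is

- *$c$-spread* if each of its $k$-dimensional marginals has a density at most $1/c$;
- *plantable* if it is exchangeable, is supported in $[0,2k+2]^M$, and has a one-dimensional marginal density at most 1.

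Let $C(M,k)$ be the largest $c$ for which a $c$-spread law exists. Let $C^\circ(M,k)$ be the largest $c$ for which a plantable $c$-spread law exists. Both maxima are attained, since $\Delta_M$ is compact and the conditions are preserved by weak limits. The uniform law on $[0,1]^M$ shows that $1\le C^\circ\le C$. All proofs are in Appendix A.

**Lemma 1.** *Under Assumption 1, for every $s>0$,*
$$P(\kappa_E\ge1-s\mid a=1)\le C(M,k)\,Bs^k .$$
*No smaller constant is valid, even for $K=2$.*

For $0<\theta\le1$, define
$$\omega(\theta)=\sup_{L>0}\ eL\Big(\int_0^1e^{-\theta Lv}\,dv\Big)^{1/\theta}.$$
This function is nondecreasing, with $\omega(0^+)=2$ and $\omega(1^-)=\omega(1)=e$.

**Theorem 1. (Modesty Constants)** *The following statements hold for $C$, and also with $C^\circ$ in place of $C$.*

*(a) $C(M,M)=M^M/M!$.*

*(b) $C(M,k)\le(k+1)^k/k!$ for all $M\ge k$, with equality for $M=k+1$.*

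*(c) For fixed $k$, $C(M,k)\to2^k$ as $M\to\infty$.*

*(d) For all $1\le k<M$,*
$$\frac{\omega(k/M)^k}{14\sqrt{k+1}}\ \le\ C(M,k)\ \le\ e^2k\,\omega(k/M)^k .$$

Part (a) is a volume computation. It shows that (1) can be improved by exactly the factor $(M-1)!$. Part (b) gives the bound $4.5Bs^2$ for every ensemble size, from pairs of members alone.

### 4.4 A Guaranteed Range of Coverage

Let $D_+(s)=\int_0^sd_+$ and $D(s)=\int_0^s(d_++d_-)$. Let $Q(n)$ be the coverage at which the member has accepted mass $n$ of correctly classified samples. By Assumption 2, $Q$ is continuous and strictly increasing. Define the *tolerance*
$$T(s)=Q(D_+(s))-D(s).$$
If the only ambiguous samples that the ensemble accepts at threshold $1-s$ are errors of mass $T(s)$, then it ties with the member. For $\gamma>0$, let
$$s_\gamma=\inf\{s\in(0,1-1/K]:\gamma s^k\ge T(s)\},\qquad \Psi(\gamma)=Q(D_+(s_\gamma)),$$
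with $s_\gamma=1-1/K$ if the set is empty.

**Lemma 2. (Coverage Guarantee)** *If Assumptions 1 and 2 hold with $k\ge2$, then for any number of classes,*
$$\phi_0\ge\Psi\big(\alpha\,C(M,k)\,B\big)>0 .$$

### 4.5 Main Result

Now let $K=2$ and fix a profile satisfying Assumption 2. Let $\Phi(M,k,B)$ be the infimum of $\phi_0$ over all data distributions and ensembles that satisfy Assumption 1 and in which every member has this profile. Thus $\Phi$ is the best guarantee that any analysis can derive from $B$ and the profile. Put
$$b=\frac4\alpha\max\{\max h_+,\ \max h_-\}.$$

**Theorem 2. (Matching Ensembles)** *Let $K=2$, $2\le k\le M$ and $B>2b^k$. Put $\gamma=\alpha\,C^\circ(M,k)(B-2b^k)$ and $s=s_\gamma$. If*
$$s\le\frac1{(k+2)b}\qquad\text{and}\qquad T(s)\le s\min_{[0,(2k+2)s]}h_-, \tag{2}$$
*then*
$$\Psi\big(\alpha\,C(M,k)\,B\big)\ \le\ \Phi(M,k,B)\ \le\ \Psi\big(\alpha\,C^\circ(M,k)(B-2b^k)\big).$$
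*The second condition in (2) holds automatically if $h_-$ is constant on $[0,(2k+2)s]$. Both conditions hold once $B$ exceeds a number that depends only on the profile and $k$.*

Under the original assumption $k=M$, the two bounds differ only by the shift $2b^M$ in $B$. For large $B$ they take an explicit form.

**Theorem 3. (Optimal Coverage)** *Let $K=2$. Fix $k\ge2$ and a profile satisfying Assumption 2, and put*
$$\Gamma=\big(d_+(0)+d_-(0)+\tau\big)(\tau/\alpha)^{1/(k-1)}.$$
*As $B\to\infty$, uniformly in $M\ge k$,*
$$\frac{(1-o(1))\,\Gamma}{\big(C(M,k)B\big)^{1/(k-1)}}\ \le\ \Phi(M,k,B)\ \le\ \frac{(1+o(1))\,\Gamma}{\big(C^\circ(M,k)B\big)^{1/(k-1)}} .$$
*The two leading constants are equal for $M\in\{k,k+1\}$ and have the same limit as $M\to\infty$. Their ratio is always at most $\min\{4.5,\ (104k\sqrt{k+1})^{1/(k-1)}\}$.*

The theorem has three consequences for binary tasks and large $B$.

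First, take $k=M$. Replacing the constant of (1) by $C(M,M)$ multiplies the guarantee by $((M-1)!)^{1/(M-1)}\sim M/e$, and no further gain in the leading constant is possible. For the ensemble sizes 5 and 20 used in [1], the factors are about 2.2 and 7.9.

Second, $\Phi(M,M,B)\to0$. Hence the range $(0,\phi_0)$ cannot be extended to $(0,1]$ under the assumptions of [1]. This holds for every profile satisfying Assumption 2, however numerous and confident its definite samples are.

Third, the order of the guarantee depends on $k$ but not on $M$, and adding members can weaken it. Under a pairwise bound, the leading term is $\Gamma/(2B)$ for two members, $\Gamma/(4.5B)$ for three, and $\Gamma/(4B)$ in the limit of many.

## 5 A Numerical Example

Theorem 2 also applies at large coverages. Take $K=2$, $M=k=5$, $\alpha=1/4$ and $B=10^{16}$. Let $d_+=7000$ and $d_-=0$ on $[0,10^{-4}]$, so that 70% of the samples are definite and very confident. Let $h_+=8$ and $h_-=2$ on $[0,10^{-2}]$. Complete the profile in any way that satisfies Assumption 2 with $h_\pm\le8$.

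Then $b=128$ and $\tau=14000/7008$, and $T(s)=\tau s$ for $s\le10^{-4}$. Both bounds in Theorem 2 have $s_\gamma\approx7.44\times10^{-5}$, and (2) holds. To three digits, the best possible guarantee is therefore $\Phi=52.1\%$. The same calculation with the constant of (1) guarantees $23.5\%$.

## 6 Discussion and Conclusion

A density bound on pairs of members already explains a low-coverage advantage for ensembles of every size. For binary tasks, we have also found how much coverage a $k$-wise bound can guarantee as $B\to\infty$. Our examples preserve each member's entire profile, so a substantially better guarantee must use more information about the members' joint behavior.

Several questions remain. For $k\ge2$ and finite $M\ge k+2$, we do not know $C(M,k)$ exactly, nor whether it equals $C^\circ(M,k)$. Our matching examples have two classes, so better constants may hold for $K>2$. They are also worst cases within the assumptions, and we do not claim that ordinary training produces them.

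## A Proofs

### A.1 Proof of Lemma 1

Fix a class $j$ with $p_j:=P(\pi_E^j\ge1-s\mid a=1)>0$. Conditional on $a=1$ and $\pi_E^j\ge1-s$, the vector with coordinates $(1-\pi_i^j)/s$ lies in $\Delta_M$. Its $k$-dimensional marginal densities are at most $B_js^k/p_j$. Hence $p_j\le C(M,k)B_js^k$, and summing over $j$ proves the bound.

For sharpness, let $U$ have a $C(M,k)$-spread law and take $s<1/(2M)$. On ambiguous samples, let $(\pi_i^1)_i$ equal $(sU_i)_i$ or $(1-sU_i)_i$, each with probability $1/2$. The two cases have disjoint supports in every projection. So we may take $B_1=B_2=1/(2C(M,k)s^k)$, and both sides of the inequality equal 1. □

### A.2 The Function $\omega$ (Preparing for Theorem 1)

Fix $\theta\in(0,1)$. The map $\ell\mapsto\ell/(e^\ell-1)$ decreases from 1 to 0, so there is a unique $\lambda>0$ with $\lambda/(e^\lambda-1)=1-\theta$.

Substitute $\ell=\theta L$ in the definition of $\omega$. We must then maximize $\theta\log\ell+\log((1-e^{-\ell})/\ell)$. Its derivative is $[\theta-1+\ell/(e^\ell-1)]/\ell$, so the maximum is at $\ell=\lambda$. Thus
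$$\omega(\theta)=eL_\theta Z^{1/\theta},\qquad L_\theta=\frac\lambda\theta,\qquad Z=\frac{1-e^{-\lambda}}\lambda=\frac{e^{-\lambda}}{1-\theta}\le1. \tag{3}$$
The decreasing density $e^{-\lambda v}/Z$ on $[0,1]$ has mean $1/\lambda-1/(e^\lambda-1)=1/L_\theta$, which must be at most $1/2$. Also $L_\theta(1-\theta)=\lambda^2/(e^\lambda-1-\lambda)\le2$. Hence
$$2\le L_\theta\le\frac2{1-\theta}. \tag{4}$$

The power mean inequality shows that $\omega$ is nondecreasing. As $\theta\to0$, we have $L_\theta\to2$ and the power mean tends to $e^{-1}$, so $\omega(0^+)=2$. Finally, $\omega(1)=\sup_Le(1-e^{-L})=e$, and $\omega(1^-)=e$ because a supremum of continuous functions is lower semicontinuous.

### A.3 Proof of Theorem 1

Since $C^\circ\le C$, it suffices to prove the upper bounds for $C$ and the lower bounds for $C^\circ$.

**Step 1. Upper bounds in (a), (b) and (c).** Suppose that $F\ge0$ on $[0,\infty)^k$ satisfies
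$$\binom Mk^{-1}\sum_{|I|=k}F(u_I)\ge1\qquad\text{for all }u\in\Delta_M. \tag{5}$$
Taking expectations under a $c$-spread law gives $1\le\frac1c\int F$. Hence $C(M,k)\le\int F$.

For (a), take the indicator of $\Delta_M$, whose integral is $M^M/M!$.

For (b), take $F(z)=(k+1-\sum_iz_i)_+$. The average in (5) is at least $k+1-\frac kM\sum_iu_i\ge1$, and $\int F=(k+1)^{k+1}/(k+1)!=(k+1)^k/k!$.

For (c), let $M\ge2k$ and $g_i=(2-u_i)_+$. Then $0\le g_i\le2$ and $\sum_ig_i\ge M$. After any $j$ indices are removed, the remaining $g_i$ sum to at least $M-2j$. So the sum of $g_{i_1}\cdots g_{i_k}$ over ordered tuples of distinct indices is at least $\prod_{j=0}^{k-1}(M-2j)$. Thus (5) holds for
$$F(z)=\prod_{j=0}^{k-1}\frac{M-j}{M-2j}\cdot\prod_{i=1}^k(2-z_i)_+ ,$$
and $\int F\to2^k$ as $M\to\infty$.

**Step 2. Upper bound in (d).** Let $\theta=k/M$ and fix $u\in\Delta_M$. Put $X_i=\theta u_i+E_i$, where the $E_i$ are independent standard exponential variables. Let $N_\ell$ be the number of indices with $X_i\le\ell$.

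The density of $X_i$ at $\ell$ is at most $P(X_i>\ell)=e^{-(\ell-\theta u_i)_+}$. Hence the density at $\ell$ of the $(k+1)$-th smallest $X_i$ is at most
$$\sum_iP(X_i>\ell,\ N_\ell=k)=(M-k)P(N_\ell=k).$$
Integrating gives $1\le(M-k)\int_0^\infty P(N_\ell=k)\,d\ell$. By independence,
$$P(N_\ell=k)=e^{-\sum_i(\ell-\theta u_i)_+}\sum_{|I|=k}\prod_{i\in I}\big(e^{\ell-\theta u_i}-1\big)_+ ,$$
and $\sum_i(\ell-\theta u_i)_+\ge M\ell-k$. Therefore (5) holds for
$$F(z)=(M-k)\binom Mke^k\int_0^\infty e^{-M\ell}\prod_{i=1}^k\big(e^{\ell-\theta z_i}-1\big)_+\,d\ell .$$
Each factor of the product integrates over $z_i\ge0$ to $(e^\ell-1-\ell)/\theta$. With $\psi(\ell)=e^{-\ell/\theta}(e^\ell-1-\ell)$, we obtain
$$C(M,k)\le(M-k)\binom Mk\Big(\frac e\theta\Big)^k\int_0^\infty\psi(\ell)^k\,d\ell .$$

The derivative $\psi'(\ell)$ has the sign of $\theta-1+\ell/(e^\ell-1)$, so $\psi$ is largest at $\lambda$. Direct computation gives
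$$\psi(\lambda)=\frac{\theta\lambda e^{-\lambda/\theta}}{1-\theta},\qquad\int_0^\infty\psi=\frac{\theta^3}{1-\theta}.$$
We use $\int\psi^k\le\psi(\lambda)^k\cdot\int\psi/\psi(\lambda)$ and bound two factors separately. First, $\binom Mk\le\theta^{-k}(1-\theta)^{k-M}$ and (3) give
$$\binom Mk\Big(\frac e\theta\Big)^k\psi(\lambda)^k\le(eL_\theta)^kZ^M=\omega(\theta)^k .$$
Second,
$$(M-k)\frac{\int\psi}{\psi(\lambda)}=k\cdot\frac\theta{1-e^{-\lambda}}\cdot e^{L_\theta(1-\theta)}\le e^2k .$$
Here $\theta\le1-e^{-\lambda}$ because $Z\le1$, and the exponent is at most 2 by (4). Multiplying the two bounds completes this step.

**Step 3. A family of plantable laws.** Let $f_n$ be the density of the sum of $n$ independent uniform variables on $[0,1]$. It is symmetric about $n/2$ and nondecreasing to the left of that point. The B-spline recursion [15] states that
$$(n-1)f_n(t)=tf_{n-1}(t)+(n-t)f_{n-1}(t-1). \tag{6}$$

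Let $k<M$ and $2\le L\le2k+2$, and put $t=M/L\le M/2$. Let $U$ be uniform on the slice $\{u\in[0,L]^M:\sum_iu_i=M\}$. This law is exchangeable. For $j<M$, its $j$-dimensional marginal density on $[0,L]^j$ is
$$\frac{f_{M-j}\big(t-(u_1+\dots+u_j)/L\big)}{L^jf_M(t)}. \tag{7}$$

Put $t_1=\min\{t,(M-1)/2\}$. For every $t'\le t$, unimodality and (6) give
$$f_{M-1}(t')\le f_{M-1}(t_1)\le\frac{M-1}{t_1}f_M(t_1)\le Lf_M(t).$$
The last inequality uses $(M-1)/t_1=\max\{(M-1)/t,\,2\}\le L$ and $t_1\le t\le M/2$. So (7) is at most 1 for $j=1$, and the law is plantable. Taking $j=k$ gives
$$C^\circ(M,k)\ge\frac{L^kf_M(M/L)}{\max f_{M-k}}. \tag{8}$$

**Step 4. Lower bounds.** For (a), take the uniform law on $\Delta_M$. It has density $M!/M^M$ and marginal density $(1-u/M)^{M-1}\le1$ on $[0,M]$, so it is plantable.

For (b), put $L=M=k+1$ in (8), and use $f_{k+1}(1)=1/k!$ and $\max f_1=1$.

For (c), put $L=2$. The local central limit theorem gives $f_n(n/2)\sim\sqrt{6/(\pi n)}$, so the right side of (8) tends to $2^k$.

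For (d), put $L=L_\theta$ with $\theta=k/M$. This is allowed by (4), since $1-\theta\ge1/(k+1)$. Let $g$ be the density of the sum of $M$ independent variables with density $e^{-\lambda v}/Z$ on $[0,1]$. Then $g(z)=e^{-\lambda z}f_M(z)/Z^M$, and its mean is $t=M/L_\theta=k/\lambda$. By (3),
$$L_\theta^kf_M(t)=\omega(\theta)^kg(t).$$
A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at its mean [16, Lemma 5.5]. Both $g$ and $f_{M-k}$ are log-concave, as convolutions of log-concave densities. The variance of $g$ is at most $M/4$, so $g(t)\ge1/(4\sqrt M)$. Also $\max f_{M-k}\le\sqrt{12/(M-k)}$. Hence (8) gives
$$C^\circ(M,k)\ge\frac{\sqrt{1-\theta}}{4\sqrt{12}}\,\omega(\theta)^k\ge\frac{\omega(\theta)^k}{14\sqrt{k+1}} .\qquad\square$$

### A.4 Proof of Lemma 2

We first record two facts about the tolerance. With all densities evaluated at 0, continuity gives $Q(n)/n\to(d_++d_-+h_++h_-)/(d_++h_+)$ as $n\to0$. Therefore
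$$\lim_{s\to0^+}T(s)/s=\tau,\qquad 0<\tau<h_-(0), \tag{9}$$
where the last inequality uses $h_+(0)>0$.

Next, let $u$ be the doubt threshold at which the member has accepted correct mass $D_+(s)$. Then $u\le s$ and $Q(D_+(s))=D_+(s)+\int_0^u(d_-+h_-)$. Hence
$$T(s)\le\int_0^sh_- . \tag{10}$$

Put $\gamma=\alpha C(M,k)B$. Suppose that at threshold $1-s$ the ensemble has coverage $\phi>0$ and does not beat the member at that coverage. By Lemma 1,
$$\phi\le D(s)+\gamma s^k,$$
and we may assume $0<s\le1-1/K$. The ensemble accepts correct mass at least $D_+(s)$. The member must then accept at least that much correct mass at coverage $\phi$, so
$$\phi\ge Q(D_+(s)).$$
Together these give $T(s)\le\gamma s^k$. Thus $s\ge s_\gamma$ and $\phi\ge Q(D_+(s_\gamma))=\Psi(\gamma)$. Finally, (9) and $k\ge2$ imply $s_\gamma>0$, so $\Psi(\gamma)>0$. □

### A.5 Proof of Theorem 2

The lower bound on $\Phi$ is Lemma 2. For the upper bound, we construct an ensemble that ties with its members at coverage $\Psi(\gamma)$.

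Since $\alpha=\int_0^{1/2}(h_++h_-)\le b\alpha/4$, we have $b\ge4$. The first condition in (2) then gives
$$(2k+2)s<\frac12,\qquad s<\frac1{3b}.$$
By (9), $s>0$, so continuity gives $T(s)=\gamma s^k$. Call this number $A$. By (2), $A\le sb\alpha/4\le\alpha/2$.

**Step 1. The construction.** Let $q_i$ be the probability that member $i$ assigns to the wrong class. We specify the law of $(a,q_1,\dots,q_M)$ and draw the label uniformly and independently of it. The input is $x=(a,\pi_1^1,\dots,\pi_M^1)$, so each member is a function of $x$.

The prescribed profile requires each $q_i$ to have, on ambiguous samples, the density
$$h(q)=\begin{cases}h_+(q),&q<1/2,\\h_-(1-q),&q>1/2,\end{cases}$$
which has mass $\alpha$. We use three kinds of samples.

*Definite samples, of mass $1-\alpha$.* All $q_i$ are equal. Their common value has density $d_+(q)$ for $q<1/2$ and $d_-(1-q)$ for $q>1/2$.

*Planted ambiguous samples, of mass $A$.* Let $U$ have a plantable $C^\circ(M,k)$-spread law, and put $q_i=1-sU_i$. These samples contribute a density of at most $A/s$ to each $q_i$, supported where $1-q\le(2k+2)s$. By (2), this contribution is at most $h$.

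*Background ambiguous samples, of mass $\alpha-A$.* Subtract the planted contribution from $h$ and normalize. This gives a probability density $\nu\le(b\alpha/4)/(\alpha-A)\le b/2$. A median of $\nu$ therefore lies in $[1/b,1-1/b]$. Let $\nu_0$ and $\nu_1$ be $\nu$ conditioned below and above that median. Both densities are at most $b$.

For each background sample, choose a uniformly random set of members whose size is $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$, with equal probability. Given this set, draw the $q_i$ independently, from $\nu_1$ inside it and from $\nu_0$ outside it. Each $q_i$ then has density $\nu$. Thus every member has exactly the prescribed profile.

**Step 2. Assumption 1 holds.** Fix a class $j$ and a set $I$ of $k$ members, and condition on $a=1$. The background samples contribute at most $b^k$ to the density of $(\pi_i^j)_{i\in I}$. Depending on the label, the planted samples lie in $[0,1/2)^k$ or in $(1/2,1]^k$, with half of their mass in each. They therefore contribute at most
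$$\frac A{2\alpha\,C^\circ(M,k)\,s^k}=\frac{B-2b^k}2 .$$
So we may take $B_1=B_2=B/2$.

**Step 3. The ensemble ties with its members.** Consider the threshold $1-s$. On a background sample, at least $\lfloor M/2\rfloor\ge M/3$ members draw from each of $\nu_0$ and $\nu_1$. The mean of the $q_i$ therefore lies in $[1/(3b),1-1/(3b)]$, and the sample is rejected. On a planted sample the mean is at least $1-s$, so the sample is accepted and misclassified.

The ensemble thus has coverage $D(s)+T(s)=Q(D_+(s))=\Psi(\gamma)$ and accepts correct mass exactly $D_+(s)$. By the definition of $Q$, each member has the same selective risk at that coverage. Hence $\phi_0\le\Psi(\gamma)$.

**Step 4. The conditions in (2).** If $h_-$ is constant on $[0,(2k+2)s]$, the second condition follows from (10). In general, (9) and the definition of $s_\gamma$ give
$$s_\gamma\sim(\tau/\gamma)^{1/(k-1)}\qquad(\gamma\to\infty). \tag{11}$$
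Since $\tau<h_-(0)$ and $h_-$ is continuous, both conditions hold for all large $\gamma$. Finally, $\gamma\ge\alpha(B-2b^k)$ for every $M$, so the required size of $B$ does not depend on $M$. □

If the second inequality in (2) is strict, we can plant slightly more mass at the cost of a slightly larger $B$. The ensemble is then strictly worse than every member at the resulting coverage.

### A.6 Proof of Theorem 3

By (9) and (11), as $\gamma\to\infty$,
$$\Psi(\gamma)=D(s_\gamma)+T(s_\gamma)\sim\big(d_+(0)+d_-(0)+\tau\big)(\tau/\gamma)^{1/(k-1)} .$$
Both arguments of $\Psi$ in Theorem 2 are at least $\alpha(B-2b^k)$. Substituting them proves the two bounds uniformly in $M$.

The ratio of the leading constants is $(C/C^\circ)^{1/(k-1)}$. Theorem 1(a)–(c) gives the cases of equality and the common limit. Theorem 1(d) gives $C/C^\circ\le14e^2k\sqrt{k+1}\le104k\sqrt{k+1}$. Finally, $C^\circ\ge1$ and Theorem 1(b) give
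$$\frac C{C^\circ}\le\frac{(k+1)^k}{k!}=\frac92\prod_{j=3}^k\Big(1+\frac1j\Big)^j\le4.5^{\,k-1}.\qquad\square$$
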